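# Can Evolutionary Clustering Beat Local Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees of the GSEMO, a simple multi-objective evolutionary algorithm, are $3+\epsilon$ for discrete $k$-median and $9+\epsilon$ for Euclidean $k$-means. Both are inherited from local search. We prove that a population can do better with the clustering cost left unchanged. Suppose that the GSEMO minimizes the $k$-means cost and the number of centers, keeps solutions with up to $6k+O(1)$ centers, and uses a candidate set containing a near-optimal solution. It then finds an $8.95$-approximation with at most $k$ centers in expected polynomial time, with a large constant exponent. This is below the locality gap $9$ of local search with any fixed swap size. The infeasible solutions are essential: with the size limit $k$, the ratio $9$ is tight on worst-case candidate sets. For discrete $k$-median, the ratio $3$ is tight for every size limit. Finally, for discrete $k$-median with outliers, where local search has an unbounded gap, the GSEMO with the number of served points as its second objective achieves the ratio $5+\epsilon$ without violating either constraint.

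## I. Introduction

Evolutionary algorithms (EAs) have long been used for clustering [2]. Qian [1] gave their first approximation guarantees by analyzing the GSEMO [3]. He obtained the ratios $3+\epsilon$ for discrete $k$-median and $9+\epsilon$ for $k$-means, by showing that mutation can imitate the swaps of local search [4], [5]. Many other guarantees for the GSEMO likewise rest on imitating a greedy algorithm or a local search [6]–[8].

Such an argument cannot give a better ratio than the imitated algorithm has. For every fixed swap size, local search has local optima with ratio arbitrarily close to $3$ for $k$-median [4] and to $9$ for $k$-means [5]. Qian left open whether his bounds are tight, whether EAs can have better ones, and whether they can handle outliers. Behind these questions lies a more basic one. Does keeping a population improve the worst-case quality of a clustering? We answer it for three problems.

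For Euclidean $k$-means, it does. We let the GSEMO minimize the cost and the number of centers, as in Pareto subset selection [8], and keep solutions with up to $6k+O(1)$ centers. If the candidate set contains a near-optimal solution, the ratio $8.95$ is reached with at most $k$ centers in expected polynomial time (Theorem 1). Once the candidates are fixed, the algorithm uses the data only to compare $k$-means costs. We know of no earlier ratio below $9$ for an algorithm of this kind.

We then prove lower bounds (Theorem 2). If solutions with more than $k$ centers are discarded, as in [1], there are candidate sets containing a near-optimal solution on which the ratio $9$ cannot be improved in polynomial time. For discrete $k$-median, the ratio $3$ cannot be improved under the formulation of [1], nor under ours with any size limit. Thus both constants of [1] are tight in this sense, and the gain for $k$-means comes from infeasible solutions.

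For discrete $k$-median with outliers, multi-swap local search has an unbounded locality gap [9]. We prove that the GSEMO, trading the cost against the number of served points, achieves the ratio $5+\epsilon$ with no extra centers or outliers (Theorem 3).

These results concern the power of evolutionary search. The margin below $9$ is small, the exponent of the running time is large, and specialized algorithms have better ratios. A primal-dual method first went below $9$ [10], and recent preprints give $11/3+\epsilon$ for Euclidean $k$-means [11] and $1+2/e+\epsilon$ for $k$-median [12]. Local search itself has been improved by changing its objective [13] or by outputting more than $k$ centers [14]. For $k$-median with outliers, LP rounding gives $7.081+\epsilon$ [19] and $6.994+\epsilon$ [20]. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers has recently appeared [21].

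We use several earlier ideas. Putting a price on centers is due to Jain and Vazirani [15], and our reassignments follow [4], [5], [16]. The two centers nearest to an optimal center also appear in [13]. A case distinction on the ratio between the price and the cost of a cluster is used in [17] to combine two algorithms. Local search with a growing penalty for outliers goes back to Chen [18]. The main new step is a differential inequality that links the local optima held by one population at different prices.

Section II defines the problems and the algorithm. Sections III, IV and V prove Theorems 1, 2 and 3, respectively. Section VI concludes.

## II. Preliminaries

### A. $k$-Clustering

Let $\mathcal D$ be a set of $n\ge2$ data points and $C$ a set of $N\ge2$ candidate centers. We write $a^+=\max\{a,0\}$ and set $\mathrm{cost}(\emptyset)=+\infty$. In each problem, $\mathrm{OPT}$ denotes the optimal value.

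**Definition 1 (Discrete $k$-Median).** Given a metric $d$ on $\mathcal D\cup C$, minimize $\mathrm{cost}(X)=\sum_{v\in\mathcal D}d(v,X)$ over $X\subseteq C$ with $|X|\le k$.

**Definition 2 ($k$-Means).** Given $\mathcal D\subset\mathbb R^l$, minimize $\mathrm{cost}(X)=\sum_{v\in\mathcal D}\min_{s\in X}\|v-s\|^2$ over $X\subset\mathbb R^l$ with $|X|\le k$.

For $k$-means, we call $C$ *$\epsilon$-good* if some $O\subseteq C$ with $|O|\le k$ has cost at most $(1+\epsilon)\mathrm{OPT}$. The set of [22], which is used in [1], has this property. So does the set of centroids of all multisets of $\lceil1/\epsilon\rceil$ data points [23]. The latter has polynomial size in every dimension.

**Definition 3 (Discrete $k$-Median with Outliers).** In the setting of Definition 1, let $\mathrm{cost}_t(X)$ be the sum of the $t$ smallest distances $d(v,X)$, with $\mathrm{cost}_0=0$. Given $0\le z<n$, minimize $\mathrm{cost}_{n-z}(X)$ over $X\subseteq C$ with $|X|\le k$.

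### B. GSEMO

We identify a subset of $C$ with its vector in $\{0,1\}^N$. All objectives are maximized. One solution *weakly dominates* another if it is no worse in every objective. It *dominates* the other if it is also better in at least one.

**Algorithm 1 (GSEMO with size limit $K$).** Start with $P=\{\emptyset\}$ and repeat the following iteration.

1. Pick $X\in P$ uniformly at random.
2. Obtain $X'$ by flipping every bit of $X$ independently with probability $1/N$.
3. If $|X'|\le K$ and no member of $P$ dominates $X'$, remove the members that $X'$ weakly dominates and insert $X'$.

We consider two bi-objective formulations:

$$\max\ (-\mathrm{cost}(X),\ |X|)\quad\text{with } K=k,\tag{1}$$

$$\max\ (-\mathrm{cost}(X),\ -|X|)\quad\text{with } K\ge k.\tag{2}$$

Eq. (1) is the formulation of [1]. In both cases the output is the cheapest member with at most $k$ centers.

Two standard facts will be used. First, distinct members differ in each objective, so $|P|\le K+1$. Second, once a solution within the size limit has been generated, $P$ always contains a member that weakly dominates it.

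## III. Theoretical Analysis of the GSEMO for $k$-Means Clustering

In this section the GSEMO uses Eq. (2). Fix $0<\epsilon\le0.01$, $p=\lceil1/\epsilon\rceil$ and $K\ge6k+p$, and let $C$ be $\epsilon$-good.

The idea is to charge a price $\lambda$ for each center beyond the $k$-th. A population that has stopped improving holds a local optimum for a whole range of prices. The bound $9$ can be tight at price $\lambda$ only if typical optimal clusters cost between about $\lambda/16$ and $\lambda/8$. It therefore cannot be tight at both $\lambda$ and $\lambda/4$. A differential inequality then carries the gain over to the feasible solution.

Let $O\subseteq C$ satisfy $|O|\le k$ and $\mathrm{cost}(O)\le(1+\epsilon)\mathrm{OPT}$. Let $Q_i$ range over its nonempty clusters, with center $o_i$ and centroid $\mu_i$. Define

$$g_i=\sum_{v\in Q_i}\|v-\mu_i\|^2,\qquad \sigma_i=|Q_i|\,\|o_i-\mu_i\|^2,\qquad G=\sum_i g_i.$$

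Serving all of $Q_i$ from a point $y$ costs exactly $g_i+|Q_i|\,\|y-\mu_i\|^2$. Hence $\mathrm{cost}(O)=G+\sum_i\sigma_i$, and

$$\mathrm{OPT}\le G\le(1+\epsilon)\mathrm{OPT},\qquad \sum_i\sigma_i\le\epsilon\,\mathrm{OPT}.\tag{3}$$

For a nonempty solution $S$, let $\ell_i$ be the cost that $Q_i$ pays in $S$. If $|S|\ge2$, let $s_i$ and $s_i'$ be the centers of $S$ nearest and second nearest to $\mu_i$, and put

$$A_i=|Q_i|\,\|s_i-\mu_i\|^2,\qquad B_i=|Q_i|\,\|s_i'-\mu_i\|^2.$$

Lemmas 1 and 2 concern a single cluster, so we omit the index $i$.

**Lemma 1.** If $\ell<A$, then $(\sqrt A-\sqrt\ell)(\sqrt B-\sqrt\ell)\le g$. In all cases, $\sqrt A\le\sqrt\ell+\sqrt g$.

*Proof.* Place the origin at $\mu$. Let $\rho_v$ be the distance from $v$ to $S$, and let $u=\sqrt{\ell/|Q|}$. Suppose $\ell<A$. Put $\alpha=\|s\|-u$ and $\beta=\|s'\|-u$, so that $0<\alpha\le\beta$. Let $\pi_v=\langle v,s\rangle/\|s\|$. We claim that every $v\in Q$ satisfies

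$$\|v\|^2+(\beta-\alpha)\pi_v-\alpha\beta\ \ge\ (\alpha+\beta)(u-\rho_v).\tag{4}$$

If $s$ serves $v$, then $\pi_v-\alpha\ge u-\rho_v$, and the left side is at least
$$(\pi_v-\alpha)(\pi_v+\beta)\ge(\alpha+\beta)(\pi_v-\alpha).$$
Otherwise the center serving $v$ has norm at least $\|s'\|$, so $\|v\|-\beta\ge u-\rho_v$. Since $\pi_v\ge-\|v\|$, the left side is at least
$$(\|v\|-\beta)(\|v\|+\alpha)\ge(\alpha+\beta)(\|v\|-\beta).$$

Now average Eq. (4) over $Q$. The mean of $\pi_v$ is $0$ and the mean of $\rho_v$ is at most $u$. Thus $g/|Q|\ge\alpha\beta$, which is the first statement. The second follows from $A\le B$. ∎

For $\lambda>0$, define
$$\tau(\lambda)=\min\Big\{2,\ \big(\sqrt{\lambda/g}-4\big)^+\Big\},$$
with $\tau(\lambda)=2$ if $g=0$. This number measures how cheap the cluster is relative to the price.

**Lemma 2.** With $\tau=\tau(\lambda)$,
$$3g+\tfrac32A-2\ell-\tfrac32(\lambda-B)^+\le\big(9-\tfrac12\tau^2\big)g.$$

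*Proof.* If $g=0$, then $A=\ell$ and the claim holds. Otherwise scale so that $g=1$, and write $a=\sqrt A$, $b=\sqrt B$, $u=\sqrt\ell$. Let
$$V=3+\tfrac32a^2-2u^2,\qquad F(y)=9-\tfrac12(y-4)^2.$$
Lemma 1 gives $a\le u+1$, so $V\le F(u+1)\le9$. This settles the case $\tau=0$.

Let $\tau>0$ and $w=4+\tau$, so that $\lambda\ge w^2$. Let $y$ be the point of $[4,w]$ closest to $b$. We first show $V\le F(y)$. If $y=4$ or $u+1\ge y$, this follows from $V\le F(u+1)$.

In the remaining case, $b\ge y$ and $\beta:=y-u>1$. Lemma 1 gives $a\le u+1/\beta$, whence
$$V\le-\tfrac12(y-\beta)^2+\frac{3y}\beta+\frac32=F(y)-(\beta-1)\Big(\frac{3y}\beta+\frac\beta2-y+\frac12\Big).$$
The last bracket is positive, because $3y/\beta+\beta/2\ge\sqrt{6y}\ge y$ for $y\le6$. So $V\le F(y)$ in all cases.

Finally, $(\lambda-B)^+\ge w^2-y^2$, and $F(y)+\frac32y^2=y^2+4y+1$ is increasing. The left side of the lemma is therefore at most $F(y)-\frac32(w^2-y^2)\le F(w)$. ∎

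We now turn to the population. Let $c(m)$ be the least cost of a member with at most $m$ centers, and assume that $c_0:=c(k)$ is finite. Put $\delta=\epsilon c_0/k$ and $\mathrm{ex}(S)=(|S|-k)^+$.

**Definition 4 (Stable Population).** A set $S'\subseteq C$ is a *neighbor* of $S$ if $|S\setminus S'|\le1$, $|S'\setminus S|\le p$ and $|S'|\le K$. The population is *stable* if every neighbor $S'$ of every member satisfies
$$\mathrm{cost}(S')\ge c\big(k+\mathrm{ex}(S')\big)-\delta.$$

For $\lambda\ge0$, let
$$\Phi(\lambda)=\min_{S\in P}\big(\mathrm{cost}(S)+\lambda\,\mathrm{ex}(S)\big)\le c_0,$$
and call the minimizers *$\lambda$-optimal*. In a stable population, every neighbor $S'$ of a member satisfies

$$\mathrm{cost}(S')+\lambda\,\mathrm{ex}(S')\ge\Phi(\lambda)-\delta.\tag{5}$$

**Lemma 3.** Let $P$ be stable, and let $S$ be $\lambda$-optimal with $|S|<6k$. Then, for every $i$,

$$\ell_i\le g_i+\lambda+\sigma_i+\delta.\tag{6}$$

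If also $|S|>k$, then

$$\lambda\,\mathrm{ex}(S)\le\sum_i\big(2g_i+A_i-2\ell_i-(\lambda-B_i)^+\big)+9\epsilon c_0.\tag{7}$$

*Proof.* Apply Eq. (5) to $S\cup\{o_i\}$, serving $Q_i$ from $o_i$. This shows that $\gamma_i:=\lambda+g_i+\sigma_i-\ell_i\ge-\delta$, which is Eq. (6).

Now let $|S|>k$, and fix a nearest center in $S$ for every data point. For $s\in S$, let
$$I_s=\{i:s_i=s\},\qquad T_s=\{i\in I_s:B_i>\lambda\}.$$
Let $W_s\ge0$ be the increase in cost when, for every $i\notin I_s$, the points of $Q_i$ served by $s$ move to $s_i$. Taken over all $s$, these moves send each $Q_i$ entirely to $s_i$. Therefore $\sum_sW_s=\sum_i(g_i+A_i-\ell_i)$. We claim that

$$\lambda\le W_s+\sum_{i\in I_s\setminus T_s}(g_i+B_i-\ell_i)+\sum_{i\in T_s}\Big(\gamma_i+\delta+\frac{\ell_i}p\Big)+\delta.\tag{8}$$

Suppose first that $|T_s|\le p$. Then $S'=(S\setminus\{s\})\cup\{o_i:i\in T_s\}$ is a neighbor of $S$, and $\mathrm{ex}(S')\le\mathrm{ex}(S)-1+|T_s|$. Serve $Q_i$ from $o_i$ for $i\in T_s$, serve it from $s_i'$ for $i\in I_s\setminus T_s$, and make the moves counted in $W_s$. Eq. (5) then gives Eq. (8).

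Suppose next that $|T_s|>p$. Since $\gamma_i+\ell_i\ge\lambda$ and $\gamma_i+\delta\ge0$,
$$\lambda\le\frac1{|T_s|}\sum_{i\in T_s}(\gamma_i+\delta+\ell_i)\le\sum_{i\in T_s}\Big(\gamma_i+\delta+\frac{\ell_i}p\Big).$$
The other terms of Eq. (8) are non-negative, so it holds again.

Summing Eq. (8) over $s\in S$ yields
$$\lambda|S|\le\sum_i\big(2g_i+A_i-2\ell_i+\min\{\lambda,B_i\}\big)+\sum_i\sigma_i+7k\delta+\frac{\mathrm{cost}(S)}p.$$
The last three terms total at most $9\epsilon c_0$. There are at most $k$ clusters, so subtracting $\lambda k$ gives Eq. (7). ∎

The next lemma combines the inequalities obtained at different prices.

**Lemma 4.** Every stable population satisfies
$$c_0\le\frac{8.9476\,(1+\epsilon)}{1-14\epsilon}\cdot\mathrm{OPT}.$$

*Proof.* The function $\Phi$ is continuous, non-decreasing and piecewise linear. Let $\lambda_0\ge0$ be the least price with $\Phi(\lambda_0)=c_0$.

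Suppose $\lambda_0\le0.8c_0/k$. The best feasible member is $\lambda_0$-optimal. Summing Eq. (6) for it gives $c_0\le\mathrm{cost}(O)+(0.8+\epsilon)c_0$, so $c_0\le6\,\mathrm{OPT}$.

Assume from now on that $\lambda_0>0.8c_0/k$, and put $\lambda_1=\lambda_0/4$. For $\lambda\in[\lambda_1,\lambda_0]$, every $\lambda$-optimal $S$ has $\mathrm{ex}(S)\le c_0/\lambda<5k$. For $\lambda<\lambda_0$ it also has $|S|>k$. By continuity, some $\lambda_0$-optimal member has $|S|>k$ as well. Thus Lemma 3 applies in full throughout $[\lambda_1,\lambda_0]$. Define
$$Y(\lambda)=9G+14\epsilon c_0-\Phi(\lambda).$$

*Step 1: linking the prices.* Multiply Eq. (7) by $3/2$, add $\mathrm{cost}(S)=\sum_i\ell_i$, and apply Lemma 2. We obtain

$$Y(\lambda)\ge\tfrac12\lambda\,\mathrm{ex}(S)+\tfrac12\sum_i\tau_i(\lambda)^2g_i.\tag{9}$$

Except at finitely many prices, $\Phi'(\lambda)=\mathrm{ex}(S)$. Hence
$$(\lambda^2Y)'=2\lambda Y-\lambda^2\,\mathrm{ex}(S)\ge0,$$
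and $\lambda^2Y(\lambda)$ is non-decreasing on $[\lambda_1,\lambda_0]$. Write $\tau_i=\tau_i(\lambda_0)$. This monotonicity and Eq. (9) at $\lambda_0$ give

$$16\,Y(\lambda_0)\ge Y(\lambda_1),\qquad 2\,Y(\lambda_0)\ge\sum_i\tau_i^2g_i.\tag{10}$$

*Step 2: the low price.* Let $S$ be $\lambda_1$-optimal. Eq. (7) and Lemma 1 give
$$\Phi(\lambda_1)\le\sum_i\big(3g_i+2\sqrt{g_i\ell_i}\big)+9\epsilon c_0.$$
Multiply by $7$ and use $\sum_i\ell_i\le\Phi(\lambda_1)$:

$$6\,\Phi(\lambda_1)\le\sum_i\big(21g_i+14\sqrt{g_i\ell_i}-\ell_i\big)+63\epsilon c_0.\tag{11}$$

The $i$-th summand is always at most $70g_i$. If $\tau_i<2$, there is a better bound. In that case $\lambda_0\le(4+\tau_i)^2g_i$, so Eq. (6) gives
$$\ell_i\le\nu_i^2g_i+\sigma_i+\delta,\qquad\text{where }\nu_i=\tfrac94+\tfrac12\tau_i.$$
The summand is concave in $\ell_i$, and its slope at $\ell_i=\nu_i^2g_i$ is $7/\nu_i-1\in(0,3)$. It is therefore at most
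$$(21+14\nu_i-\nu_i^2)g_i+3(\sigma_i+\delta).$$

In both cases the summand is at most $(54-\chi_i)g_i+3(\sigma_i+\delta)$, where
$$\chi_i=\begin{cases}\frac{105}{16}-\frac{19}4\tau_i+\frac14\tau_i^2&\text{if }\tau_i<2,\\[2pt]-16&\text{if }\tau_i=2.\end{cases}$$
Since $\sum_i(\sigma_i+\delta)\le2\epsilon c_0$, Eq. (11) implies

$$6\,Y(\lambda_1)\ge\sum_i\chi_ig_i.\tag{12}$$

*Step 3: combining the bounds.* Eqs. (10) and (12) give
$$108\,Y(\lambda_0)\ge\sum_i(\chi_i+6\tau_i^2)\,g_i.$$
If $\tau_i=2$, the coefficient of $g_i$ is $8$. Otherwise it is
$$\tfrac{105}{16}-\tfrac{19}4\tau_i+\tfrac{25}4\tau_i^2\ \ge\ \tfrac{105}{16}-\tfrac{361}{400}=5.66.$$
Thus $Y(\lambda_0)\ge0.0524\,G$, that is, $(1-14\epsilon)c_0\le8.9476\,G$. Eq. (3) completes the proof. ∎

It remains to bound the running time. Let $\Delta$ be the ratio of the largest to the smallest positive squared distance between a data point and a candidate.

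**Theorem 1.** Let $0<\epsilon\le0.01$, $p=\lceil1/\epsilon\rceil$ and $K\ge6k+p$. For $k$-means clustering with an $\epsilon$-good candidate set, the GSEMO using Eq. (2) finds a solution with at most $k$ centers and ratio at most $8.9476(1+\epsilon)/(1-14\epsilon)$ within
$$O\Big(\frac{kK^2N^{p+1}}\epsilon\log(Kn\Delta)\Big)$$
expected iterations. For $\epsilon=10^{-5}$, the ratio is below $8.95$.

*Proof.* We divide the run into two phases. Phase (1) ends when $c_0$ becomes finite. The empty set never leaves $P$, and it produces a singleton with probability at least $1/(e(K+1))$ per iteration. So this phase takes $O(K)$ expected iterations.

Phase (2) ends when the ratio is reached. Consider $\Psi=\sum_{m=k}^Kc(m)$. No term of $\Psi$ ever increases, and $c_0\le\Psi\le Kc_0$.

By Lemma 4, the population is not stable during this phase. So some member has a neighbor that violates Definition 4. This neighbor is generated with probability at least $1/(e(K+1)N^{p+1})$ per iteration. Generating it lowers $\Psi$ by at least $\delta\ge\epsilon\Psi/(kK)$.

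Throughout the phase $c_0>0$, so $\Psi$ can shrink by a total factor of at most $Kn\Delta$. Hence $O(kK\epsilon^{-1}\log(Kn\Delta))$ such steps suffice. ∎

## IV. Theoretical Analysis of the Limits of the GSEMO

We now show that the size limit in Theorem 1 cannot be lowered to $k$, and that the theorem has no analogue for $k$-median. Both proofs use the following structure. The good centers will be called rare. They are useless unless more than $h$ of them are present.

**Definition 5 ($h$-Trap).** The candidates are a set $H$ of $q$ *hubs*, $M$ *satellites* for each hub, one *spare*, and a set $R$ of *rare* candidates. The data points are the satellites and a set of *core* points. Let $\mathrm{core}(X)$ be the cost of the core points. The instance is an *$h$-trap* if there are numbers $0\le\Gamma<\lambda<L$ and $\kappa>0$ with the following properties.

1. A satellite pays $0$ at itself, $\lambda$ at its hub, $\lambda+\kappa$ at the spare, and at least $\lambda+2\kappa$ at any other candidate. Two satellites of one hub are equally far from every other data point.
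2. If a nonempty $X$ has $t\le h$ rare candidates and misses $b$ hubs, then $\mathrm{core}(X)\ge\mathrm{core}(H)-\Gamma t+Lb$. If $t=0$, adding a missing hub lowers $\mathrm{core}(X)$ by at least $L$.
3. We have $qM\le k\le q(M+1)$ and $M\ge q+2$. Moreover, $\kappa(M-q)>\mathrm{core}(X)$ for every nonempty $X$.

We fix a trap and replace each non-rare candidate by the same large number of copies, so that $N\to\infty$. A solution without rare candidates is called *common*. Put
$$m^*=q(M+1),\qquad\varphi(m)=\mathrm{core}(H)+\lambda(m^*-m).$$

**Lemma 5.** In an $h$-trap, the following hold.

(a) A solution $X$ with $t\le h$ rare candidates costs at least $\varphi(|X|)+(\lambda-\Gamma)t$.

(b) If $1\le t\le h$ and $|X|\le m^*$, then some common solution is cheaper than $X$ and no larger.

(c) A common solution of size $k$ and cost above $\varphi(k)$ can be improved by one swap that keeps it common.

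*Proof.* (a) If $X$ misses $b$ hubs, it contains at most $|X|-(q-b)-t$ distinct satellites. Every other satellite pays at least $\lambda$. Add the bound of property 2 and use $L>\lambda$.

(b) If $|X|\ge q$, take all hubs and $|X|-q$ satellites. This solution costs $\varphi(|X|)$, so (a) applies.

If $|X|<q$, then $X$ misses a hub and at least $M-q$ of its satellites. Delete the rare candidates. Add the spare if it is absent, and otherwise add that hub. No satellite pays more than before, and at least $M-q$ of them each save $\kappa$ or more. By property 3, this outweighs any change in the core cost.

(c) If $X$ holds two copies of one candidate, replace one of them by a missing hub or satellite.

Otherwise, suppose that a hub is missing. At most $q$ satellites are missing, so two satellites of this hub are present. Replacing one of them by the hub changes the cost by at most $\lambda-L<0$.

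In the remaining case, $X$ contains all hubs and the spare. Replacing the spare by a missing satellite gives the cost $\varphi(k)$. ∎

**Lemma 6.** Run the GSEMO on an $h$-trap, with Eq. (1) or Eq. (2) and $K=k$. With probability $1-o(1)$ as $N\to\infty$, every feasible member costs at least $\varphi(k)$ during the first $N^h$ iterations. If $\Gamma=0$, the same holds for Eq. (2) with every $K\ge k$.

*Proof.* Constants may depend on the trap but not on $N$. The cost takes $O(1)$ values, so $|P|=O(1)$. By Lemma 5(a), it suffices to show that $P$ stays common.

Call a common population *closed* if it dominates every solution of size at most $K$ that has between $1$ and $h$ rare candidates. A closed population stays closed until more than $h$ rare bits flip at once. Within $N^h$ iterations, this has probability at most $N^h(|R|/N)^{h+1}=o(1)$. It remains to show that, with probability $1-o(1)$, the population becomes closed before it accepts a rare bit.

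*Eq. (2).* The empty set stays in $P$. For each fixed set of distinct non-rare candidates, one iteration produces a copy of that set with probability $\Omega(1)$. With probability $1-o(1)$, all these sets are produced within $\sqrt N$ iterations, and no rare bit flips meanwhile. Then $P$ is closed by Lemma 5(b).

If $\Gamma=0$, we must also consider solutions of size above $m^*$. With at most $h$ rare candidates, they cost at least $\mathrm{core}(H)$. They are therefore dominated by the set of all hubs and satellites.

*Eq. (1).* By Lemma 5(a), a common population is closed once it contains a solution of cost $\varphi(k)$. Call $P$ *settled* if it consists of one solution of size $k$. As long as $P$ is common, the following hold in each iteration.

- An unsettled population becomes settled with probability $\Omega(1)$, by filling its cheapest member up to size $k$. It accepts a rare bit with probability $O(1/N)$.
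- A settled population changes only if a 1-bit flips, which has probability $O(1/N)$. It accepts a rare bit with probability $O(1/N^2)$.
- A settled population of cost above $\varphi(k)$ improves with probability $\Omega(1/N)$, by Lemma 5(c).

Consider the first $N^{3/2}$ iterations, stopping if a rare bit is accepted. In expectation, only $O(\sqrt N)$ of them are unsettled. A rare bit is thus accepted with probability $O(N^{-1/2})$. The least cost in $P$ never increases, and $O(1)$ improvements bring it to $\varphi(k)$. These take $O(N)$ settled iterations in expectation. Markov's inequality completes the proof. ∎

**Theorem 2.** For every $\eta>0$ and every integer $h\ge1$, there are families of instances with $N\to\infty$, and with $n$ and $k$ depending only on $\eta$ and $h$, on which the following hold with probability $1-o(1)$.

(i) For $k$-means with an $\eta$-good candidate set, the GSEMO with $K=k$ does not reach the ratio $9-\eta$ within $N^h$ iterations, under either formulation.

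(ii) For discrete $k$-median, the GSEMO does not reach the ratio $3-\eta$ within $N^h$ iterations, under Eq. (1), or under Eq. (2) with any $K\ge k$.

*Proof.* In both constructions the core costs are bounded independently of $M$. So property 3 holds for large $M$.

(i) The core adapts the grid example of [5]. Choose $\xi\in(1/4,1/3)$ and an integer $r\ge10$ with $2\xi(r-h)>r/2$. The hubs are the odd vertices of the cube $\{0,1\}^r$, and the rare candidates are its even vertices. Thus $q=|R|=2^{r-1}$. On each of the $qr$ edges, place a core point at distance $\xi$ from the even end.

Add a coordinate direction $e_0$, and a private direction $e_j$ for each satellite $j$. Put the spare at $(\frac12,\dots,\frac12)+\sqrt{r/4-1/2}\,e_0$. Put satellite $j$ of hub $s$ at
$$s+\sqrt{r/4-1/2}\;e_0+\sqrt{r/4+1/2}\;e_j.$$
Property 1 holds with $\lambda=r/2$ and $\kappa=1/2$.

A core point pays $\xi^2$ at the even end of its edge, $(1-\xi)^2$ at the odd end, and at least $1+\xi^2$ at any other candidate. When at most $h$ rare candidates are present, each missing hub has at least $r-h$ edges with both ends missing. Hence property 2 holds with $\Gamma=r(1-2\xi)$ and $L=2\xi(r-h)$.

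Take $k=q(M+1)$. Then $\varphi(k)=qr(1-\xi)^2$, whereas $R$ together with all satellites costs $qr\xi^2$. The ratio of these values tends to $9$ as $\xi\to1/4$.

It remains to check that $C$ is $\eta$-good. Consider any partition into at most $k$ clusters, and suppose that $a$ satellites are not singleton clusters. Each of them contributes at least $r/8>\xi^2$ in its private coordinate. The core points lie in at most $q+a$ clusters. Their pairwise squared distances are at least $2\xi^2$, so $m$ core points in one cluster contribute at least $\xi^2(m-1)$ in the cube coordinates. Thus
$$\mathrm{OPT}\ge\xi^2(qr-q-a)+a\xi^2=q(r-1)\xi^2,$$
and $C$ is $\eta$-good for large $r$.

(ii) Let $|R|=r\ge h+2$ and $q=r^2$. Put $L=2(r-h)$, $\lambda=L-1$, $\Gamma=0$ and $\kappa=1$. For every pair $(s,o)\in H\times R$, create a core point joined to $s$ and to $o$ by unit edges. Join each satellite to its hub by an edge of length $\lambda$, and to the spare by an edge of length $\lambda+1$. Use the shortest-path metric.

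A core point pays $1$ at its two neighbors and at least $3$ elsewhere, and properties 1 and 2 follow directly. Take $k=qM+r$. Then $\varphi(k)=qr+\lambda(q-r)$, whereas $R$ together with all satellites costs $qr$. The ratio tends to $3$ as $r\to\infty$.

Lemma 6 now gives both claims. The copies can also be made distinct points. In (i), displace all candidates onto a small circle in two new coordinates. In (ii), attach all candidates as leaves by edges of one small length. This adds the same arbitrarily small constant to every cost, and leaves the run unchanged. ∎

For Eq. (2) with $K$ independent of $N$, the proof also covers heavy-tailed mutation [24], and uniform crossover applied before mutation with a constant probability below $1$. Each common set is still produced with probability $\Omega(1)$. By symmetry among the 0-bits, an offspring of size at most $K$ with $j$ new rare bits still has probability $O(N^{-j})$.

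## V. Theoretical Analysis of the GSEMO for Discrete $k$-Median Clustering with Outliers

A solution is now a pair $(X,t)$, where $t\in\{0,\dots,n\}$ is the number of served points. The GSEMO starts from $(\emptyset,0)$. It mutates $X$ as before and draws the offspring's $t$ uniformly at random. The formulation is

$$\max\ (-\mathrm{cost}_t(X),\ t)\quad\text{with }K=k.\tag{13}$$

Let $t^*=n-z$. The output is the center set of the cheapest member with $t\ge t^*$. The run itself does not depend on $z$.

Fix $0<\epsilon\le0.1$, $p=\lceil1/\epsilon^2\rceil$ and a number $U>0$ with $U\ge\mathrm{OPT}$. Put $Z=(3+\epsilon)U/(1-5\epsilon)$. Call a solution *successful* if $t\ge t^*$ and $\mathrm{cost}_t(X)\le Z+2U$. For $t<t^*$, define the *slope*
$$\theta(X,t)=\frac{Z-\mathrm{cost}_t(X)}{t^*-t}.$$
Progress will be measured by the largest slope in the population.

**Lemma 7.** Let $|X|\le k$, $t<t^*$ and $\theta=\theta(X,t)>0$. By flipping at most $2p$ bits and changing $t$, one can obtain a solution with at most $k$ centers that is successful or has slope at least $(1+\epsilon/k)\theta$.

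*Proof.* Define the *value* of an assignment that serves $t'$ points at cost $c'$ to be $c'+\theta(t^*-t')$. Let $E=\{v:d(v,X)<\theta\}$ and $\ell_v=\min\{d(v,X),\theta\}$.

If $|E|\ge t^*$, then $\mathrm{cost}_{t^*}(X)\le Z$, and $(X,t^*)$ is successful. So assume $|E|<t^*$. Serving $E$ from $X$ has value
$$V=\sum_v\ell_v-\theta z\le\mathrm{cost}_t(X)+\theta(t^*-t)=Z.$$
In particular, $\sum_{v\in E}\ell_v\le Z$.

Let an optimal solution $O$ serve the set $\mathcal D^*$ of $t^*$ points. Let $v\in\mathcal D^*$ be served by $o_v$ at distance $g_v$. Call $o\in O$ *near* if $d(o,X)\le(1-\epsilon)\theta$, and *far* otherwise. Attach each near $o$ to a closest center $s(o)\in X$.

Pad $X$ to size $k$ with dummy centers that serve no point. Call a center *free* if nothing is attached to it. Give $r-1$ free centers to each center with $r\ge1$ attachments, and one free center to each far $o$. These can all be distinct, because $|O|\le k$. We use the following weighted swaps.

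- A far $o$ replaces its free center, with weight $1$.
- If $s$ has $1\le r\le p$ attachments, they together replace $s$ and its $r-1$ free centers, with weight $1$.
- If $s$ has $r>p$ attachments, each one of them replaces each one of its $r-1$ free centers, with weight $1/r$ per pair.

The total weight is at most $k$, and each center of $X$ is removed with weight at most $1$. Each far $o$ is inserted with weight exactly $1$. Each near $o$ is inserted with weight between $1-1/p$ and $1$.

In a swap, every $v\in\mathcal D^*$ whose center $o_v$ is inserted moves to $o_v$. This changes the value by $g_v-\ell_v$. Any other $v\in E$ that loses its center is treated as follows.

- If $v\in\mathcal D^*$ and $o_v$ is near, then $v$ moves to $s(o_v)$, which is still present. The increase is at most $2g_v$.
- If $v\in\mathcal D^*$ and $o_v$ is far, then $v$ becomes unserved. Since $(1-\epsilon)\theta\le g_v+\ell_v$, the increase is at most $2g_v+2\epsilon\ell_v$.
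- If $v\notin\mathcal D^*$, then $v$ becomes unserved. The increase is $\theta-\ell_v$.

If $v\in\mathcal D^*\setminus E$ and $o_v$ is near, then $g_v\ge\epsilon\theta=\epsilon\ell_v$. So the sum of $\ell_v$ over all points with a near $o_v$ is at most $Z+U/\epsilon$. The weighted sum of the changes in value is therefore at most
$$\sum_{v\in\mathcal D^*}(3g_v-\ell_v)+\sum_{v\notin\mathcal D^*}(\theta-\ell_v)+2\epsilon Z+\frac{Z+U/\epsilon}p.$$
This is at most $(3+\epsilon)U+3\epsilon Z-V=(1-2\epsilon)Z-V$.

If $V\le(1-\epsilon)Z$, keep $X$ and serve $E$. Otherwise, some swap lowers the value by at least $\epsilon Z/k$. In either case we obtain a center set $X'$ and an assignment of $t'$ points with value at most $(1-\epsilon/k)Z$.

The cost of this assignment is at most $Z+2U$. Indeed, only points of $\mathcal D^*$ become more expensive, each by at most $2g_v$. So if $t'\ge t^*$, then $(X',t')$ is successful. If $t'<t^*$, then $\theta(t^*-t')\le Z$, and
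$$\theta(X',t')\ge\theta+\frac{\epsilon Z}{k(t^*-t')}\ge\Big(1+\frac\epsilon k\Big)\theta.\qquad∎$$

**Theorem 3.** Let $0<\epsilon\le0.1$ and $p=\lceil1/\epsilon^2\rceil$. For discrete $k$-median clustering with outliers, the GSEMO using Eq. (13) achieves the ratio
$$2+\frac{3+\epsilon}{1-5\epsilon}=5+O(\epsilon),$$
with at most $k$ centers and at most $z$ outliers, within $O(kn^2N^{2p}\epsilon^{-1}\log n)$ expected iterations.

*Proof.* If $\mathrm{OPT}>0$, take $U=\mathrm{OPT}$. Otherwise take $U$ so small that $Z+2U$ is below every positive distance. In both cases a successful solution has the stated ratio.

Until $P$ contains a successful solution, let $J$ be the largest slope in $P$. Initially $J=Z/t^*$, and always $J\le Z$. A solution that weakly dominates one of positive slope is either successful or has no smaller slope. Thus $J$ never decreases.

Since $|P|\le n+1$, the step of Lemma 7 is applied to the member of slope $J$ with probability at least $1/(e(n+1)^2N^{2p})$ per iteration. Each such step either succeeds or multiplies $J$ by at least $1+\epsilon/k$. Hence $O(k\epsilon^{-1}\log n)$ such steps suffice. ∎

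## VI. Conclusion

A population can give better worst-case clusterings than local search, even when the clustering cost is left unchanged. For Euclidean $k$-means, keeping infeasible solutions takes the GSEMO below the locality gap $9$. For $k$-median with outliers, it turns an unbounded gap into a constant ratio. For ordinary $k$-median, the formulations studied here cannot improve on $3$.

We have not optimized the constants $8.95$ and $5$, and the exact ratios remain open. Our lower bounds use candidate sets with many near-copies, so the GSEMO may do better on a specific set such as that of [22]. It would also be interesting to know whether a ratio below $9$ can be reached with mutations of only a few bits.

## References

[1] C. Qian, "Can evolutionary clustering have theoretical guarantees?" *IEEE Trans. Evolutionary Computation*, 2024; arXiv:2212.01771.

[2] A. Mukhopadhyay, U. Maulik, and S. Bandyopadhyay, "A survey of multiobjective evolutionary clustering," *ACM Computing Surveys*, vol. 47, no. 4, 2015.

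[3] M. Laumanns, L. Thiele, and E. Zitzler, "Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions," *IEEE Trans. Evolutionary Computation*, vol. 8, no. 2, 2004.

[4] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for $k$-median and facility location problems," *SIAM J. Computing*, vol. 33, no. 3, 2004.

[5] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for $k$-means clustering," *Computational Geometry*, vol. 28, 2004.

[6] T. Friedrich, J. He, N. Hebbinghaus, F. Neumann, and C. Witt, "Approximating covering problems by randomized search heuristics using multi-objective models," *Evolutionary Computation*, vol. 18, no. 4, 2010.

[7] T. Friedrich and F. Neumann, "Maximizing submodular functions under matroid constraints by evolutionary algorithms," *Evolutionary Computation*, vol. 23, no. 4, 2015.

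[8] C. Qian, Y. Yu, and Z.-H. Zhou, "Subset selection by Pareto optimization," in *NIPS*, 2015.

[9] Z. Friggstad, K. Khodamoradi, M. Rezapour, and M. R. Salavatipour, "Approximation schemes for clustering with outliers," arXiv:1707.04295.

[10] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward, "Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms," in *FOCS*, 2017.

[11] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang, "Iterative randomized rounding for $k$-median in general and Euclidean metrics," arXiv:2610.31229, 2026.

[12] OpenAI, "The approximation threshold for metric $k$-median," preprint, github.com/openai/math, 2026.

[13] V. Cohen-Addad, A. Gupta, L. Hu, H. Oh, and D. Saulpic, "An improved local search algorithm for $k$-median," in *SODA*, 2022.

[14] K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward, "A bi-criteria approximation algorithm for $k$-means," in *APPROX*, 2016.

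[15] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, no. 2, 2001.

[16] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554.

[17] V. Cohen-Addad, F. Grandoni, E. Lee, and C. Schwiegelshohn, "Breaching the 2 LMP approximation barrier for facility location with applications to $k$-median," in *SODA*, 2023.

[18] K. Chen, "A constant factor approximation algorithm for $k$-median clustering with outliers," in *SODA*, 2008.

[19] R. Krishnaswamy, S. Li, and S. Sandeep, "Constant approximation for $k$-median and $k$-means with outliers via iterative rounding," in *STOC*, 2018.

[20] A. Gupta, B. Moseley, and R. Zhou, "Structural iterative rounding for generalized $k$-median problems," arXiv:2009.00808.

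[21] "A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers," arXiv:2612.26117, 2026.

[22] J. Matoušek, "On approximate geometric $k$-clustering," *Discrete & Computational Geometry*, vol. 24, no. 1, 2000.

[23] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering," in *SoCG*, 1994.

[24] B. Doerr, H. P. Le, R. Makhmara, and T. D. Nguyen, "Fast genetic algorithms," in *GECCO*, 2017.
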